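# Global Hyper-Gradients Are Cheaper than Client Hyper-Gradients: The Exact Trade-off between Averaging Rounds and Message Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning, a client may ask how its hyper-parameter affects the total outer cost (GlobalGrad) or only its own outer cost (ClientGrad). We show that the second question, although narrower, is harder when many clients communicate by averaging. For $d$ model parameters and a fixed condition number $\kappa>1$, accuracy $\varepsilon$ costs $\tilde O(d)$ bits for GlobalGrad and $\tilde\Theta(\min\{d/\varepsilon^2,d^2\})$ bits for ClientGrad. We then determine the asymptotic minimax error of both problems, including its constant, for every number $R$ of averaging rounds. If the message size lies between $d^{2-1/t}\log d$ and $d^{2-1/(t+1)}$, the errors are $e_0q^{(2t+1)R-1}$ and $e_0q^{2tR}$, respectively. Here $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $e_0$ is explicit. Thus subquadratic messages can speed up Chebyshev iteration by any constant factor, and the gain comes in discrete steps. The algorithm uses only Hessian-vector products and Push-Sum, so it runs over time-varying directed networks. The lower bounds allow arbitrary messages and unlimited local computation.

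## 1 Introduction

### 1.1 Background

Hyper-gradients measure how the hyper-parameters of a client, such as the weights of its training instances, affect a jointly trained model. Terashita and Hara [1] classify them by the cost being differentiated. GlobalGrad differentiates the sum of all outer costs, and ClientGrad differentiates the client's own. They regard GlobalGrad as the more informative of the two. Their Hyper-Gradient Push (HGP) computes it by repeatedly averaging parameter-sized vectors, whereas earlier methods exchanged matrices [2, 3].

This raises a question: *which of the two hyper-gradients costs more to obtain by averaging, and what exactly does each one cost?* Two resources matter.

**Message size.** A vector has $d$ entries and a Hessian has $d^2$. One would like to know whether vectors also suffice for ClientGrad, and whether intermediate sizes are useful.

**Number of rounds.** Each average requires a run of Push-Sum, and the runs are sequential. Averaging Hessians takes one round. HGP evaluates a polynomial in the Hessian and gains one degree per round, so even its Chebyshev-accelerated version takes about $\frac12\sqrt\kappa\log(1/\varepsilon)$ rounds.

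*Table 1: Error after $R$ rounds, up to a factor independent of $R$.*

| Method | Numbers per round | GlobalGrad | ClientGrad |
|---|---|---|---|
| HGP [1] | $d$ | $(\frac{\kappa-1}{\kappa+1})^R$ | n/a |
| Chebyshev iteration | $d$ | $q^{R-1}$ | n/a |
| **This paper (optimal as $d\to\infty$)** | $\omega(d^{2-1/t})$ | $q^{(2t+1)R-1}$ | $q^{2tR}$ |
| Averaging Hessians | $O(d^2)$ | $0$ | $0$ |

### 1.2 Our Contributions

A client needs a bilinear form in the inverse Hessian. In GlobalGrad, one argument of the form is common to all clients and can be propagated through the Hessian. In ClientGrad, both arguments are private. Shared random probes help in both problems, because a probe propagated for $R$ rounds can be used on both sides and supplies $2R$ degrees. We prove that no protocol can do better than combining these two mechanisms.

- We give an algorithm that reaches degree $(2t+1)R-1$ for GlobalGrad and degree $2tR$ for ClientGrad in $R$ rounds (Theorem 1). At any fixed accuracy, a dimension-independent number of probes already cuts the rounds for GlobalGrad to a third.
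- We prove matching lower bounds for all $R$ and $t$, with the exact leading constant (Theorem 2 and Corollary 1).
- We show that ClientGrad needs $\Omega(\min\{d/\varepsilon^2,d^2\})$ bits however many rounds are used (Theorem 3). At high accuracy, it needs Hessian-sized communication, while GlobalGrad does not.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The Chebyshev polynomials of the first kind are $T_j$. For $Q=\sum_jc_jT_j$, let $\|Q\|_1=\sum_j|c_j|$. Logarithms are natural, and $x\ll y$ means $x/y\to0$.

## 2 Preliminaries

Section 2.1 defines the two estimation problems, Section 2.2 the communication model, and Section 2.3 the polynomial benchmark.

### 2.1 GlobalGrad and ClientGrad

There are $n$ clients, and the trained model $x(\lambda)\in\mathbb R^d$ minimizes $\sum_i g_i(x,\lambda_i)$. Client $i$ has the outer cost $f_i(x,\lambda_i)$. We measure the error in each coordinate of the hyper-gradient, as is natural for influence estimation, and so take $\lambda_i$ to be scalar. Our algorithm serves any number of coordinates with the same messages.

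At the trained model, client $i$ knows
$$H_i=\partial_x^2g_i,\qquad a_i=\partial^2_{x\lambda_i}g_i,\qquad b_i=\partial_xf_i .$$
Let $H=\frac1n\sum_iH_i$ and $b=\frac1n\sum_ib_i$. By implicit differentiation, GlobalGrad equals $\partial_{\lambda_i}f_i-h_i^{\rm G}$ and ClientGrad equals $\partial_{\lambda_i}f_i-\frac1nh_i^{\rm C}$, where
$$h_i^{\rm G}=a_i^\top H^{-1}b,\qquad h_i^{\rm C}=a_i^\top H^{-1}b_i. \tag{1}$$
The partial derivative is known locally. We estimate the two quantities in (1), which have the same scale.

**Assumption 1.** For known constants $0<\alpha<L$, we have $H_i\succeq\alpha I$, $H\preceq LI$ and $\|a_i\|\le1$. For ClientGrad, $\|b_i\|\le1$. For GlobalGrad, $\|b\|\le1$ and $\|b_i\|\le n$.

The last bound only ensures finite encodings. Every such instance arises from $g_i=\frac12x^\top H_ix+\lambda_ia_i^\top x$ and $f_i=b_i^\top x$ at $\lambda=0$.

### 2.2 Averaging Protocols

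An *$(R,C)$-protocol* has $R$ rounds and uses an abelian group of order at most $2^C$, where $C\ge1$. In each round, every client submits a group element and all clients learn the sum. Submissions and final estimates are arbitrary measurable functions of the client's index, its data, the earlier sums, and shared or private randomness. We define
$$\operatorname{err}^{\rm G}(R,C)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_i\ \mathbb E\,|\hat h_i-h_i^{\rm G}|,$$
and define $\operatorname{err}^{\rm C}(R,C)$ in the same way.

**Remark 1.** Averaging fixed-point vectors is a round of this kind, with a modulus large enough to prevent overflow. Push-Sum converges geometrically on uniformly strongly connected time-varying directed networks [4]. Running it to sufficient precision and rounding, with $n$ known, therefore implements a round exactly.

### 2.3 Polynomial Approximation of the Inverse

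Let $\kappa=L/\alpha$ and
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad e_K=\frac12\Big(\frac1\alpha-\frac1L\Big)q^K,\qquad y(x)=\frac{L+\alpha-2x}{L-\alpha}.$$
The matrix $A=y(H)$ satisfies $\|A\|\le1$. The first part of the next lemma is classical. The second is an instance of the duality used by Montanaro and Shao [5].

**Lemma 1.** For every $K\ge0$:

1. There is a polynomial $P_K$ of degree $K$ with $\|P_K\|_1\le1/\alpha$ and $|P_K(y(x))-1/x|\le e_K$ on $[\alpha,L]$.
2. There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,K+1$, with spectrum in $[\alpha,L]$ and $(J^{-1})_{K+1,0}=e_K$.

## 3 Estimating Hyper-Gradients in Few Rounds

We first describe the obstacle to going beyond one degree per round. We then give the algorithm and show that it is optimal. All proofs are in the appendix.

### 3.1 Main Challenge

Multiplying a common vector by $H$ costs one round, so iterating on $b$ reaches only degree $R-1$. For ClientGrad even this is unavailable, since the $n$ vectors $b_i$ do not fit in a message.

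The clients can instead iterate on a random matrix $\Omega$ with $\mathbb E\,\Omega\Omega^\top=I$. After $R$ rounds they know $H^R\Omega$, and $(H^R\Omega)(H^R\Omega)^\top$ is an unbiased estimate of $H^{2R}$. This estimate is poor in norm but accurate on each fixed pair of vectors. Independent estimates can be multiplied until their variance becomes too large.

The difficulty is to show that adaptive, nonlinear messages cannot do better. This requires controlling polynomially small correlations through many rounds of interaction.

### 3.2 Sketching Polynomials of the Hessian

Fix integers $t\ge1$ and $1\le r\le d$. Let $\Omega_1,\dots,\Omega_t\in\mathbb R^{d\times r}$ have independent uniform entries $\pm r^{-1/2}$. For $0\le j\le R$, $1\le k\le t$ and $\epsilon\in\{0,1\}$, define
$$W_k=T_R(A)\Omega_k\Omega_k^\top T_R(A),\qquad Z_{j,\,2k-2+\epsilon}=T_j(A)\Omega_k\Omega_k^\top T_R(A)^{\epsilon}\,W_{k-1}\cdots W_1 .$$
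These matrices are determined by the products $T_j(A)\Omega_k$ with $j\le R$.

**Lemma 2.** Every polynomial $Q$ of degree at most $2tR$ has an expansion $Q=\sum_{j\le R,\;l<2t}c_{jl}T_jT_R^{\,l}$ such that $\widehat Q=\sum c_{jl}Z_{jl}$ satisfies $\mathbb E\,\widehat Q=Q(A)$ and, for all fixed unit vectors $u,v$,
$$\sqrt{\operatorname{Var}(u^\top\widehat Qv)}\le9^t\|Q\|_1\sqrt{(3d/r)^t/d}.$$

Set
$$K^{\rm C}=D=2tR,\qquad K^{\rm G}=(2t+1)R-1 .$$
The identity $T_{D+j}=2T_DT_j-T_{D-j}$ gives a decomposition
$$P_{K^{\rm G}}=Q+T_DV,\qquad \deg Q\le D,\quad\deg V\le R-1,\quad\|Q\|_1\le\tfrac1\alpha,\quad\|V\|_1\le\tfrac2\alpha. \tag{2}$$

> **Algorithm 1: Probed hyper-gradient estimation, at client $i$**
>
> 1. Generate $X_0=[\Omega_1\cdots\Omega_t]$ from the shared randomness.
> 2. In round $s=1,\dots,R$, average $H_iX_{s-1}$. Obtain $X_s=T_s(A)X_0$ from the Chebyshev recurrence.
> 3. For GlobalGrad, append one column to each of these messages. In round 1 append $b_i$, which yields $z_0=b$. In round $s\ge2$ append $H_iz_{s-2}$, which yields $z_{s-1}=T_{s-1}(A)b$.
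> 4. Return $\hat h_i^{\rm C}=a_i^\top\widehat{P_D}\,b_i$, or $\hat h_i^{\rm G}=a_i^\top\big(\widehat Qb+\widehat{T_D}\,V(A)b\big)$ with $Q,V$ from (2).

Each round uses at most $tr+1$ local Hessian-vector products and averages at most $(tr+1)d$ numbers.

**Theorem 1.** Under Assumption 1, for $\star\in\{{\rm G},{\rm C}\}$ and every client $i$,
$$\mathbb E\,|\hat h_i^\star-h_i^\star|\le e_{K^\star}+\frac{3\cdot9^t}{\alpha}\sqrt{\frac{(3d/r)^t}{d}} .$$
For fixed $\kappa$, using $O(t\log d+\log(nR/\varepsilon))$ bits per number adds at most $\varepsilon/\alpha$ to the error.

For $t=1$, the GlobalGrad error is at most $e_{3R-1}+47/(\alpha\sqrt r)$, which does not depend on $d$.

### 3.3 Optimality and Separation

**Theorem 2.** For all integers $R,t\ge1$ there is $c=c(R,t)$ such that, for $d\ge c$ and $\star\in\{{\rm G},{\rm C}\}$,
$$\operatorname{err}^\star(R,C)\ge e_{K^\star}\left(1-c\Big[d\,(C/d^2)^{t+1}\Big]^{1/4}-c\sqrt{C/n}\right).$$

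Taking $r$ of order $C/(d\log d)$ in Theorem 1 gives our main result.

**Corollary 1.** Fix $\alpha,L,R,t$. Let $d\to\infty$ with $C\ll n\le d^{O(1)}$ and
$$d^{2-1/t}\log d\ \ll\ C\ \ll\ d^{2-1/(t+1)}.$$
Then
$$\operatorname{err}^{\rm G}(R,C)\to e_0\,q^{(2t+1)R-1},\qquad\operatorname{err}^{\rm C}(R,C)\to e_0\,q^{2tR}.$$

For example, messages of $d^{1.01}$ bits and of $d^{1.49}$ bits are asymptotically equally useful. Both give three degrees per round for GlobalGrad and two for ClientGrad. At $d^{1.51}$ bits, these numbers become five and four.

With vector-sized messages the gap is much larger. The next bound is uniform in $R$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. If $d\le\Gamma\le c\min\{d^2,n\}$ and $RC\le\Gamma$, then
$$\operatorname{err}^{\rm C}(R,C)\ge c\,e_0\sqrt{d/\Gamma}.$$

Suppose that $\kappa$ is fixed, $d^2\le n\le d^{O(1)}$, and $\varepsilon$ is below a small constant. By Theorem 3, error $\varepsilon e_0$ for ClientGrad requires $RC=\Omega(\min\{d/\varepsilon^2,d^2\})$. This is attained up to logarithmic factors by Theorem 1 with $t=1$, or by averaging Hessians. For GlobalGrad, the estimate $a_i^\top P_{R-1}(A)b$ uses no probes and has error at most $e_{R-1}$. It needs only $RC=O(d\log(1/\varepsilon)\log(d/\varepsilon))$.

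## 4 Related Work

We compare our results with earlier hyper-gradient methods, sketches and lower bounds, and identify the ideas we borrow.

**Decentralized hyper-gradients.** The two classes of hyper-gradients and the use of Push-Sum as an averaging operator come from [1]. Earlier methods [2, 3] exchange matrices over undirected networks. More recently, FAB [6] solves bilevel problems over time-varying directed networks using first-order information. These works give convergence guarantees for particular methods. If all clients share one hyper-parameter, as in [2], the client quantity becomes $(\frac1n\sum_ka_k)^\top H^{-1}b_i$. This is $h_i^{\rm G}$ with $a$ and $b$ exchanged, so our GlobalGrad results apply to it.

**Sketches.** Multiplying independent sketches is a known way to estimate Schatten norms [7, 8]. Exponents of the form $1-1/t$ also appear in the estimators of Kong and Valiant [9]. Algorithm 1 combines this idea with $R$ rounds of Chebyshev iteration. Andoni et al. [10] showed that one-way sketches of positive semidefinite quadratic forms have size of order $d/\varepsilon^2$. Theorem 3 is an interactive counterpart, in which the holders of the queries may also communicate.

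**Lower bounds.** The multi-round bounds of Arjevani and Shamir [11] and Scaman et al. [12] impose a span condition. The unrestricted bound in [11] covers one round, and that paper asks for multi-round versions. Other bounds count matrix-vector products [13, 14], rounds of linear measurements [15], or total bits [16]. The $\sqrt\kappa\log(1/\varepsilon)$ bounds for solving linear systems do not conflict with Theorem 1, since our algorithm does not approximate $H^{-1}b$ in norm. We know of no published result giving the trade-off in Corollary 1.

**Proof techniques.** Chains of random orthogonal matrices, and interpolation arguments that reduce testing to low-order correlations, appear in work on Forrelation [17, 18]. Refining a protocol to control the martingale of posterior means follows Girish, Sinha, Tal and Wu [19]. Our greedy refinement resembles the density-restoring partition of [20]. The main new ingredient is Lemma 4, which shows that every $2R$ links of a chain cost a factor $C/d^2$ in squared correlation.

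## 5 Conclusion

Among many clients that communicate by averaging, GlobalGrad is cheaper than ClientGrad in both bits and rounds. The optimal error follows a simple count. The common outer gradient supplies $R-1$ polynomial degrees, each affordable block of probes supplies $2R$, and no other use of the messages improves the asymptotic worst case.

# Appendix

## Limitations and Future Work

The lower bounds treat averaging as a black box and do not cover protocols that inspect intermediate Push-Sum messages. They also require $n$ to be large compared with $C$. Some such condition is necessary, because if all the $b_i$ fit in a message, ClientGrad reduces to parallel copies of GlobalGrad. The intermediate range of $n$ remains open.

Corollary 1 fixes $R$ as $d$ grows and leaves a logarithmic gap at each threshold. Assumption 1 bounds the average Hessian by $L$, while local Hessians in our hard instances have norm $O(RtL)$. We assume exact local derivatives and report no experiments.

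## A Proof of Lemma 1

For $y=y(x)\in[-1,1]$, the Poisson kernel gives $1/x=(\alpha L)^{-1/2}\big(-1+2\sum_{j\ge0}q^jT_j(y)\big)$. Define
$$P_K=\frac1{\sqrt{\alpha L}}\Big(-1+2\sum_{j<K}q^jT_j+\frac{2q^K}{1-q^2}T_K\Big).$$
Write $y=\operatorname{Re}z$ with $|z|=1$. Summing the geometric tail and using $q/(1-q^2)=(\kappa-1)/(4\sqrt\kappa)$, we obtain
$$\frac1x-P_K(y)=e_K\operatorname{Re}\Big(z^K\frac{z-q}{1-qz}\Big). \tag{3}$$
The expression in parentheses has modulus one, which gives the error bound. The Chebyshev coefficients of $P_K$ are nonnegative, so $\|P_K\|_1=P_K(1)=1/\alpha-e_K$. This proves part 1.

As $z$ traverses the upper half circle, the argument of that expression increases from $0$ to $(K+1)\pi$. Hence there are $x_0<\dots<x_{K+1}$ in $[\alpha,L]$ at which (3) equals $(-1)^je_K$. Give $x_j$ probability $p_j\propto\prod_{k\ne j}|x_j-x_k|^{-1}$.

Divided differences of order $K+1$ annihilate polynomials of degree at most $K$. The function $x_j\mapsto(-1)^j$ is therefore orthogonal to these polynomials in $L^2(p)$. It has norm one, so we may take it as the orthonormal polynomial of degree $K+1$.

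Let $J$ represent multiplication by $x$ in the orthonormal polynomial basis. Then $J$ is symmetric and tridiagonal, its eigenvalues are the $x_j$, and
$$(J^{-1})_{K+1,0}=\sum_jp_j(-1)^j\big(1/x_j-P_K(y(x_j))\big)=e_K.\qquad\square$$

## B Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Repeatedly replace each $T_j$ with $j>R$ by $2T_RT_{j-R}-T_{|j-2R|}$. After at most $2t-1$ passes, all indices are at most $R$. Each pass raises the power of $T_R$ by at most one and at most triples the sum of the absolute coefficients. Hence $\sum|c_{jl}|\le9^t\|Q\|_1$. Independence gives $\mathbb EZ_{jl}=T_j(A)T_R(A)^l$.

For fixed $u,v$, expanding the square gives $\operatorname{Var}(u^\top\Omega_k\Omega_k^\top v)\le2\|u\|^2\|v\|^2/r$. Summing over an orthonormal basis of vectors $u$ gives
$$\mathbb E\|\Omega_k\Omega_k^\top v\|^2\le(1+2d/r)\|v\|^2\le(3d/r)\|v\|^2 .$$
Each $Z_{jl}$ is a product of at most $t$ independent factors $\Omega_k\Omega_k^\top$, interleaved with deterministic contractions. Reveal $\Omega_1,\Omega_2,\dots$ in order. For unit $u,v$, orthogonality of martingale differences gives
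$$\operatorname{Var}(u^\top Z_{jl}v)\le\frac2r\sum_{k=0}^{t-1}(3d/r)^k\le\frac{(3d/r)^t}d .$$
The triangle inequality in $L^2$ finishes the proof. $\square$

**Proof of Theorem 1.** The mean of $\hat h_i^\star$ is (1) with $H^{-1}$ replaced by $P_{K^\star}(A)$. By Lemma 1, the bias is at most $e_{K^\star}$. By Lemma 2 and (2), the standard deviation is at most the second term of the claimed bound.

Now round the entries of $H_iX_s/L$, $H_iz_s/L$ and $b_i$ to multiples of $2^{-p}$. Each averaged column changes by at most $\sqrt d\,2^{-p}$. Such perturbations propagate through the recurrence by Chebyshev polynomials of the second kind in $A$, whose norms are at most $R$. Every computed column thus has error $O_\kappa(R^2\sqrt d\,2^{-p})$.

The output is a linear combination of products of at most $2t+1$ computed factors. The exact factors have norm at most $\sqrt d$, and the absolute coefficients sum to at most $3\cdot9^t/\alpha$. Therefore $p=O(t\log d+\log(R/\varepsilon))$ suffices. Since $\|H_i\|\le nL$ and $\|b_i\|\le n$, another $O(\log(nd))$ bits prevent overflow. $\square$

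## C Proofs of Theorems 2 and 3

### C.1 Preliminary

Let $m\ge4$, and write $|X|=\|X\|_F/\sqrt m$ for $m\times m$ matrices. We use one standard consequence of the logarithmic Sobolev inequality on $SO(m)$ [21, Chapter 5]. There is an absolute constant $c_0$ such that a Haar-distributed $U\in SO(m)$ satisfies
$$\mathbb E\exp\langle B,U\rangle\le\exp(c_0\|B\|_F^2/m)\quad\text{for every matrix }B. \tag{4}$$

A *piece* is a measurable function $f:SO(m)\to[0,1]$ with mass $\nu(f)=\mathbb Ef(U)>0$. It defines a distribution with Haar density $f/\nu(f)$, whose mean we denote by $M(f)$. By Jensen's inequality and (4),
$$\langle B,M(f)\rangle\le c_0\|B\|_F^2/m+\log(1/\nu(f)).$$
Optimizing over $B$ gives
$$m\|M(f)\|_F^2\le4c_0\log(1/\nu(f)). \tag{5}$$

Call $f$ *regular* if, under its distribution,
$$\Pr\big(\langle B,U-M(f)\rangle>x\big)\le\exp\big(1-mx^2/(8c_0)\big)\quad\text{whenever }\|B\|_F=1,\ x>0.$$
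The constant piece $1$ has mean zero and is regular by (4).

**Lemma 3.** Every piece $f$ is almost everywhere a countable sum of regular pieces. The sum can be chosen so that, for every $\eta\in(0,1)$, the summands of mass less than $(\eta\nu(f))^2$ have total mass at most $\eta\nu(f)$.

*Proof.* Define
$$\Phi(g)=\log\frac1{\nu(g)}-\frac m{8c_0}\|M(g)\|_F^2 .$$
By (5), $\frac12\log(1/\nu(g))\le\Phi(g)\le\log(1/\nu(g))$.

Start with the remainder $h=f$. Choose a minimizer $g$ of $\Phi$ among pieces $g\le h$, subtract it from $h$, and repeat. A minimizer exists because the pairs $(\mathbb Eg,\mathbb E[gU])$ with $0\le g\le h$ form a compact set, by weak-$*$ compactness, and $\Phi(g)\to\infty$ as $\nu(g)\to0$.

Since $\Phi(g)\le\Phi(h)$, we have $\nu(g)\ge\nu(h)^2$. Thus the mass of the remainder tends to zero. Moreover, a summand of mass below $(\eta\nu(f))^2$ can be chosen only after $\nu(h)$ has fallen below $\eta\nu(f)$.

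It remains to show that $g$ is regular. Let the event $\langle B,U-M(g)\rangle>x$ have probability $\theta>0$ under $g$. Necessarily $\theta<1$. Split $g=g'+g''$ along this event. Minimality gives $\Phi(g)\le\theta\Phi(g')+(1-\theta)\Phi(g'')$. Since $M(g)=\theta M(g')+(1-\theta)M(g'')$, this implies
$$\frac m{8c_0}\,\theta\,\|M(g')-M(g)\|_F^2\le\theta\log\frac1\theta+(1-\theta)\log\frac1{1-\theta}\le\theta\Big(1+\log\frac1\theta\Big).$$
As $\|M(g')-M(g)\|_F\ge x$, the required bound on $\theta$ follows. $\square$

### C.2 Correlation along a Chain

In a *chain protocol*, players $1,\dots,\ell$ hold independent Haar matrices $U_1,\dots,U_\ell\in SO(m)$. In each of $R$ rounds, all players simultaneously publish $C$ bits each. A message is a deterministic function of the player's matrix and the messages of earlier rounds. Let $\Pi$ be the transcript and $M=\mathbb E[U_\ell\cdots U_1\mid\Pi]$.

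**Lemma 4.** Suppose $\rho=C/m^2\le1$. For every fixed $v$ with $\|v\|\le1$,
$$\mathbb E|M|^2\lesssim\rho^{\lceil\ell/(2R)\rceil},\qquad\mathbb E\|Mv\|^2\lesssim\rho^{\lceil(\ell-R)/(2R)\rceil},$$
with constants depending only on $\ell$ and $R$. If $\ell=1$, then also $\mathbb E|M|^2\le4c_0RC/m^2$.

*Proof.* The last claim follows by averaging (5) over the at most $2^{RC}$ transcripts. In the rest of the proof, constants may also depend on a moment order $p\ge2$.

**Refining the protocol.** Each player maintains a publicly known piece, initially $1$. In each round, the possible messages split this piece into at most $2^C$ parts. Decompose the part $f$ that matches the actual message as $f=\sum_kf_k$ by Lemma 3. Player $j$ additionally announces $k$ with probability $f_k(U_j)/f(U_j)$, using fresh randomness, and $f_k$ becomes its new piece.

Let $\mathcal F_s$ be the refined transcript after round $s$. By induction, given $\mathcal F_s$, the $U_j$ are independent and distributed according to their current pieces $f_j^s$. Write $M_j^s=M(f_j^s)$. Then $M=\mathbb E[M_\ell^R\cdots M_1^R\mid\Pi]$, so by Jensen's inequality it suffices to bound the product $M_\ell^R\cdots M_1^R$.

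**Bounding one factor.** Fix $j$ and let $I_s=\log(1/\nu(f_j^s))$. Given $\mathcal F_{s-1}$, the part matching the message has relative mass at least $\eta2^{-C}$, except with probability $\eta$. Together with Lemma 3, this shows that
$$I_s\le2\big(I_{s-1}+C+2\log(1/\eta)\big)$$
with conditional probability at least $1-2\eta$. Hence $\|I_s\|_{L^p}\lesssim C$. By (5), the increments $D_j=M_j^s-M_j^{s-1}$ satisfy
$$\big\|\,|D_j|\,\big\|_{L^p}\lesssim\sqrt\rho. \tag{6}$$

**Cutting a product.** Given $\mathcal F_{s-1}$, the increments $D_1,\dots,D_\ell$ are independent. Regularity of $f_j^{s-1}$ and Jensen's inequality bound the conditional $L^p$ norm of $\langle B,D_j\rangle$ by a constant times $\|B\|_F/\sqrt m$. Apply this to each entry of $XD_jY$, and use Minkowski's inequality in $L^{p/2}$. For fixed matrices $X,Y$ and a fixed vector $z$, we get
$$\mathbb E\big[|XD_jY|^p\mid\mathcal F_{s-1}\big]\lesssim|X|^p|Y|^p,\qquad\mathbb E\big[\|XD_jz\|^p\mid\mathcal F_{s-1}\big]\lesssim|X|^p\|z\|^p. \tag{7}$$

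**Induction on rounds.** We claim that for all $s\ge1$, all $p\ge2$, and all products of $k$ consecutive factors,
$$\big\|\,|M^s_{j+k}\cdots M^s_{j+1}|\,\big\|_{L^p}\lesssim\rho^{\frac12\lceil k/(2s)\rceil},\qquad\big\|\,\|M^s_k\cdots M^s_1v\|\,\big\|_{L^p}\lesssim\rho^{\frac12\lceil(k-s)/(2s)\rceil}. \tag{8}$$

Expand the product into $2^k$ words in the *old* letters $M_j^{s-1}$ and the *new* letters $D_j$. In each word we designate some new letters as *cuts* and keep all other letters. A *block* is a maximal run of kept letters.

Condition on $\mathcal F_{s-1}$ and the kept letters, and integrate out the cuts one at a time using (7). Empty products contribute $|I|=1$. The $L^p$ norm of the word is then at most a constant times the $L^p$ norm of the product of its block norms. By Hölder's inequality, the bounds for the blocks multiply.

For $s=1$, all old letters vanish. In the matrix product, keep positions $1,3,5,\dots$. In the vector product, keep $v$ and positions $2,4,\dots$. By (6), we obtain $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ factors of $\sqrt\rho$, respectively. This is (8).

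For $s\ge2$, keep all old letters. Also keep a maximal set of new letters none of which is adjacent to another kept letter. By maximality, every cut is adjacent to a block. Each block contributes $\rho^{w/2}$ for an integer weight $w$:

- A run of $k'\ge1$ old letters has weight $w=\lceil k'/(2s-2)\rceil$, by induction. With its adjacent cuts it covers at most $k'+2\le2sw$ positions.
- A single new letter has weight $1$, by (6). With its adjacent cuts it covers at most $3\le2s$ positions.

Hence $k\le2s\sum w$, which proves the first bound in (8).

For the second bound, treat $v$ as an old letter at position $0$. If its block contains $k'\ge0$ matrices, it has weight $w=\lceil(k'-s+1)/(2s-2)\rceil\ge0$. This block has at most one adjacent cut, so it covers at most $k'+1\le s+2sw$ positions. Thus $k\le s+2s\sum w$, as required.

Taking $s=R$ and $p=2$ proves the lemma. $\square$

### C.3 Embedding the Chain in a Hyper-Gradient Problem

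Fix $K\ge0$. Let $\ell=K+1$ for ClientGrad and $\ell=K+2$ for GlobalGrad. Set $m=\lfloor d/(K+2)\rfloor-1$, and assume $m\ge4$ and $n\ge2\ell$.

For ClientGrad, let $\mu$ be the supremum of $\mathbb E|M|^2$ over chain protocols. For GlobalGrad, let it be the supremum of $\mathbb E\|Mv\|^2$ over chain protocols and vectors $\|v\|\le1$. For $\beta>0$, let $\xi\in[-1,1]$ have density proportional to $e^{\beta\xi}(1-\xi^2)^{(m-2)/2}$.

**Lemma 5.** For all $\beta,\theta>0$,
$$\operatorname{err}^\star(R,C)\ge e_K\Big[\theta\Big(1-4\pi\beta\sqrt{\mu/m}-2\sqrt{(\ell+1)RC/n}\Big)-\mathbb E|\xi-\theta|\Big].$$

*Proof.* We bound the average error under a distribution on instances and clients. We may therefore fix the randomness of the protocol.

**The Hessians.** Take $J$ from Lemma 1. The positive semidefinite tridiagonal matrix $J-\alpha I$ has a bidiagonal Cholesky factor. Hence $J-\alpha I=\sum_{j=1}^{K+1}J_j$, where $J_j\succeq0$ is supported on the indices $\{j-1,j\}$.

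Draw independent Haar matrices $U_1,\dots,U_\ell\in SO(m+1)$ and put $U=U_\ell\cdots U_1$. Rename the last $K+1$ of them $O_1,\dots,O_{K+1}$, and let
$$\mathcal O=\operatorname{diag}(I,\ O_1,\ O_2O_1,\ \dots,\ O_{K+1}\cdots O_1).$$
The matrix $G_j=\mathcal O(J_j\otimes I)\mathcal O^\top$ is positive semidefinite and depends only on $O_j$.

Assign each of the $\ell$ matrices to its own group of $n_0=\lfloor n/(2\ell)\rfloor$ clients. The remaining $N\ge n/2$ clients form the *crowd*. The holders of $O_j$ have $H_i=\alpha I+(n/n_0)G_j$, and all other clients have $H_i=\alpha I$. Apart from unused coordinates, $H=\mathcal O(J\otimes I)\mathcal O^\top$. The $(K+1,0)$ block of $H^{-1}$ is thus $e_KO_{K+1}\cdots O_1$.

**The gradients.** Each crowd member has a unit vector $a_i$ in block $K+1$. For ClientGrad, it also has a unit vector $b_i$ in block $0$. We call these data its *query*.

For ClientGrad, let $v\in\mathbb R^{m+1}$ be an independent uniform unit vector. For GlobalGrad, let $v$ be a fixed unit vector, and give the holders of $U_1$ the gradient $b_i=(n/n_0)U_1v$ in block $0$. All unspecified vectors are zero.

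Given $(U,v)$, draw a unit vector $w$ with density proportional to $\exp(\beta\langle w,Uv\rangle)$. Choose a uniform sign $\sigma$ and a uniform crowd member $i_*$. Its query $\zeta$ consists of $a_{i_*}=\sigma w$ and, for ClientGrad, $b_{i_*}=v$. All other queries are independent and uniform. Assumption 1 holds, and in both problems
$$h^\star_{i_*}=\sigma e_K\langle w,Uv\rangle,$$
where $\langle w,Uv\rangle$ has the law of $\xi$. Marginally, $\sigma$, $i_*$ and $\zeta$ are independent and uniform.

Let $\Pi$ record, for every round, the sum submitted by each group and the sum submitted by the crowd. The estimate of client $i_*$ is a function of $(i_*,\zeta,\Pi)$.

**A silent query.** First consider a modified experiment in which $\Pi$ is generated with a fresh independent query in place of $\zeta$. Given $w$, the pair $(U,v)$ has density $\exp(\beta\langle w,Uv\rangle)/Z$ relative to its prior, where $Z$ does not depend on $w$. Let $\mathsf P_w$ be the resulting law of $(v,\Pi)$, and let $\bar{\mathsf P}=\mathbb E_w\mathsf P_w$. We show that
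$$\Delta:=\mathbb E_w\operatorname{TV}(\mathsf P_w,\bar{\mathsf P})\le\pi\beta\sqrt{\mu/m}. \tag{9}$$

If $w$ moves with unit velocity $u\perp w$, the probability of any event under $\mathsf P_w$ changes at rate at most
$$S(w,u)=\beta\,\mathbb E\Big[\,\big|\mathbb E[\langle u,Uv\rangle\mid v,\Pi,w]\big|\ \Big|\ w\Big].$$
Join $w$ to an independent uniform $w'$ by a great circle, and extend the arc to length $\pi$. At each fixed arc length, the position and velocity form a uniform orthonormal pair. By convexity of total variation,
$$\Delta\le\mathbb E\operatorname{TV}(\mathsf P_w,\mathsf P_{w'})\le\pi\,\mathbb E_{w,u}S(w,u).$$

To bound $S$, condition further on the crowd's inputs and on the path $x_\ell=w$, $x_{j-1}=U_j^\top x_j$. By Jensen's inequality, this can only increase the expectation. The density factor equals $\exp(\beta\langle x_0,v\rangle)/Z$, so it depends only on the path and $v$.

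Consequently, the restrictions $\tilde U_j:x_{j-1}^\perp\to x_j^\perp$ of the $U_j$ are conditionally independent Haar elements of $SO(m)$, in oriented bases. They are also conditionally independent of $v$. The crowd's sums are now functions of earlier messages, so the groups run a chain protocol on the $\tilde U_j$. Let $M$ be its posterior mean product.

Let $v^\perp$ be the projection of $v$ onto $x_0^\perp$. Since $u\perp w$, the conditional mean of $\langle u,Uv\rangle$ is $\langle u,Mv^\perp\rangle$. Its mean square over $u$ is $\|Mv^\perp\|^2/m$.

For GlobalGrad, $v^\perp$ is determined by the path and has norm at most one. For ClientGrad, it is conditionally isotropic and independent of $M$, with second moment at most $I/m$. In both cases $\mathbb E\|Mv^\perp\|^2\le\mu$. The Cauchy–Schwarz inequality now gives (9).

**Letting the query participate.** For a transcript $\tau$, the event $\Pi=\tau$ is the intersection of a condition on the matrices and a condition on the crowd's inputs. Let $F$ be the probability of the first condition given $(\sigma,\zeta)$. Let $G$ be the probability of the second given that client $i_*$ holds $\zeta$. Let $\bar F$ and $\bar G$ be the corresponding unconditional probabilities.

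With respect to the uniform law of $(\sigma,i_*,\zeta)$ and counting measure on $\tau$, four experiments have the following densities.

| | Query participates | Query is silent |
|---|---|---|
| Query correlated with $U$ | $FG$ | $F\bar G$ |
| Query independent of $U$ | $\bar FG$ | $\bar F\bar G$ |

We have $\operatorname{TV}(F\bar G,\bar F\bar G)=\Delta$. In the experiment $\bar FG$, the queries $\zeta_i$ are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$. Hence
$$\operatorname{KL}(\bar FG\,\|\,\bar F\bar G)=\frac1N\sum_iI(\zeta_i;\Pi)\le\frac{(\ell+1)RC}N .$$
By Pinsker's inequality, $\Delta':=\operatorname{TV}(\bar FG,\bar F\bar G)\le\sqrt{(\ell+1)RC/n}$.

The function $\psi=(1-G/\bar G)_+$ takes values in $[0,1]$. Therefore
$$\operatorname{TV}(FG,F\bar G)=\mathbb E_{F\bar G}\,\psi\le\mathbb E_{\bar F\bar G}\,\psi+\Delta=\Delta'+\Delta .$$
The actual experiment $FG$ is thus within total variation $2\Delta+\Delta'$ of $\bar F\bar G$. Under $\bar F\bar G$, the sign $\sigma$ is independent of $(i_*,\zeta,\Pi)$.

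**The error.** Let $\tilde h$ be the estimate $\hat h_{i_*}$ clipped to $[-\theta e_K,\theta e_K]$. Then
$$\mathbb E|\hat h_{i_*}-\sigma\theta e_K|\ge\theta e_K-\mathbb E[\sigma\tilde h]\ge\theta e_K(1-4\Delta-2\Delta').$$
Since $\mathbb E|h^\star_{i_*}-\sigma\theta e_K|=e_K\mathbb E|\xi-\theta|$, the triangle inequality proves the lemma. $\square$

Integrating the derivatives of $e^{\beta\xi}(1-\xi^2)^{m/2}$ and $\xi e^{\beta\xi}(1-\xi^2)^{m/2}$ over $[-1,1]$ gives two identities used below:
$$m\,\mathbb E\xi=\beta\,\mathbb E(1-\xi^2),\qquad m\,\mathbb E\xi^2=\mathbb E(1-\xi^2)+\beta\,\mathbb E(\xi-\xi^3). \tag{10}$$

### C.4 Proof of Theorem 2

Take $K=K^\star$. Then $\ell=2tR+1$ for ClientGrad and $\ell=(2t+1)R+1$ for GlobalGrad. For large enough $c$, the theorem is trivial unless $C\le m^2$ and $n\ge2\ell$, so assume both. In either problem, Lemma 4 gives $\mu\lesssim\rho^{t+1}$.

The first identity in (10) implies $\mathbb E|\xi|\ge\mathbb E\xi^2\ge1-m/\beta$. Also,
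$$\mathbb E\xi=\mathbb E\big[|\xi|\tanh(\beta|\xi|)\big]\ge\mathbb E|\xi|-1/\beta .$$
Hence $\mathbb E|\xi-1|\le(m+1)/\beta$.

Apply Lemma 5 with $\theta=1$ and $\beta=(m+1)/\varepsilon$, where $\varepsilon=(m\rho^{t+1})^{1/4}$. Then $\mathbb E|\xi-1|\le\varepsilon$ and $\beta\sqrt{\mu/m}\lesssim\varepsilon$. Since $d/m$ is bounded in terms of $R$ and $t$, the theorem follows. $\square$

### C.5 Proof of Theorem 3

Take $K=0$, so that $\ell=1$ and $m=\lfloor d/2\rfloor-1$. For small $c$, the hypotheses force $d$ and $n$ to be large and $C\le m^2$. Lemma 4 gives $\mu\le4c_0\Gamma/m^2$.

Set $\theta=c_1\sqrt{d/\Gamma}$ and $\beta=m\theta$. Choose the absolute constant $c_1\le1/10$ so that $4\pi\beta\sqrt{\mu/m}\le1/4$. Then choose $c\le c_1/4$ small enough that $\Gamma\le c\min\{d^2,n\}$ implies $m\theta^2\ge100$ and $2\sqrt{2\Gamma/n}\le1/4$.

The odd moments of $\xi$ are nonnegative. By (10), $\mathbb E\xi=\theta(1-\mathbb E\xi^2)\le\theta$ and $\mathbb E\xi^2\le1/m+\theta^2$. Therefore
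$$\mathbb E(\xi-\theta)^2\le\frac1m+2\theta^2\Big(\frac1m+\theta^2\Big)\le\frac{\theta^2}{16}.$$
Lemma 5 now gives $\operatorname{err}^{\rm C}(R,C)\ge e_0\theta/4\ge c\,e_0\sqrt{d/\Gamma}$. $\square$
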